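# FALSE MODELS THAT SURVIVE EVERY SHORT-MEMORY TEST

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the model validation process of Cho and Kasa, the dominant model is the one that longest survives a given specification test. This paper asks whether a better test could always make the true model dominant. We study single-equation regressions with Gaussian errors and bounded regressors, estimated with a small constant gain $\eta$. The estimates feed back to the data and have a stable self-confirming equilibrium. A test may be any function of the last $m$ periods, subject to a false rejection rate $e^{-\theta/\eta}$. With two or more sufficiently varied regressors and $m$ of order $1/\eta$, exactly one kind of false model lasts at least of order $e^{\theta/\eta}$ periods under every test and every $\theta$: the linear cobweb with negative slope. Lowering its survival exponent requires memory of order $1/\eta^2$, and we compute the exact trade-off. Boundedness matters, since with Gaussian regressors a single outlier can expose the cobweb.

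JEL Classification Numbers: C120, D830, E590

## 1. INTRODUCTION

A policymaker who acts on an estimated model changes the data that the model is meant to explain. A model that ignores this feedback can still fit perfectly at its self-confirming equilibrium. It is false nonetheless, and under constant gain learning its error never disappears. The estimates keep moving, so coefficients that the model treats as fixed keep moving too.

Cho and Kasa (2015) let the policymaker test her model each period and replace it when it fails. They show that one model comes to be used almost always, and they identify it by a large deviations rate function. They also observe that this dominant model need not be the true one. Their rate function, however, belongs to a particular test. If the true model loses, is the test to blame? Or are some false models safe whichever test is used?

We answer this for single-equation regressions with Gaussian errors and bounded regressors, which may depend on policy. We allow every test that uses the last $m$ periods and has false rejection rate at most $e^{-\theta/\eta}$. The natural benchmark for $m$ is $1/\eta$, the effective sample size of the estimator. There are three findings.

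(1) Suppose actual coefficients respond to perceived coefficients as in a cobweb, $T(\beta)=\beta_e+\alpha(\beta-\beta_e)$, with $\alpha<0$. Under every test with memory $O(1/\eta)$, the model's mean duration is at least a fixed fraction of $e^{\theta/\eta}$. No equally calibrated tests with this memory make the true model dominant.

(2) Given stability and at least two sufficiently varied regressors, this is the only exception. For any other false model and all large $\theta$, some test with memory $O(1/\eta)$ rejects it exponentially sooner. This holds for every $\theta$ unless the feedback is, to first order, a cobweb with $\alpha\le0$.

(3) With $k$ regressors and memory $\lambda/\eta^2$, the shortest attainable mean duration of the negative cobweb is $e^{(S+o(1))/\eta}$, where
$$S=\theta\Big(1-\frac{|\alpha|}{2}\big(\sqrt{1+k\lambda/\theta}-1\big)\Big)_+^2 .$$

The exception is the textbook market in which demand slopes down and supply slopes up.

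The closest earlier question is that of Bray and Savin (1986), who ask whether particular diagnostics detect the parameter variation caused by learning in a cobweb. Chevillon, Massmann, and Mavroeidis (2010) and Christopeit and Massmann (2018) study inference on feedback parameters. These papers concern typical samples, whereas durations under validation are governed by rare ones. Cho, Williams, and Sargent (2002) and Williams (2019) compute the probabilities of rare escapes, but do not optimize over tests. Ba (2021) characterizes models that persist against every *rival model* under Bayesian updating. To our knowledge, the models that persist against every *test* under constant gain learning have not been characterized.

Several ingredients are borrowed. The recursion in Lemma 4.1 is standard in the analysis of least squares (Ljung (1977), Lai and Wei (1982)). Our use of it is related to the fact that following the leader has nonnegative regret (Gofer and Mansour (2016), Guzmán, Mehta, and Mortazavi (2021)). The false alarm constraint is a conditional version of one in Lai (1998). The tilting argument behind (3) goes back to Hoeffding (1965) and Blahut (1974). The formula itself is the one suggested by Ornstein–Uhlenbeck rate functions (Florens-Landais and Pham (1999)). What needs proof is that it holds for the learning algorithm, at probabilities small enough for escapes to compete.

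We begin with an example in Section 2 and set up the framework in Section 3. Section 4 proves the three findings. Section 5 treats Sargent's Phillips curve and unbounded regressors, and Section 6 concludes.

## 2. AN EXAMPLE

Consider a cobweb in which the agent estimates only the mean price. In deviations from equilibrium,
$$y_n=\alpha\beta_{n-1}+\varepsilon_n,\qquad \beta_n=\beta_{n-1}+\eta(y_n-\beta_{n-1}),\qquad\beta_0=0,$$
where $\alpha<1$ and the $\varepsilon_n$ are independent standard normals. The agent's model says that the mean is constant. Squaring the update equation and summing gives the log likelihood ratio of the actual law against a constant mean of zero:
$$\frac{\alpha}{2}\Big[\frac{\beta_N^2}{\eta}+(2-\alpha)\sum_{n\le N}\beta_{n-1}^2-\eta\sum_{n\le N}(y_n-\beta_{n-1})^2\Big].\tag{2.1}$$

Let $N$ be of order $1/\eta$. In a typical sample all three terms are of order one, far below a threshold of order $1/\eta$. The agent must therefore wait for an unusual sample. When beliefs escape from equilibrium, the first two terms become of order $1/\eta$.

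If $\alpha>0$, an escape is strong evidence of feedback. If $\alpha<0$, it is strong evidence *against* feedback, because negative feedback makes escapes rarer. The only term that counts against the model is then the last, which stays of order one.

## 3. A GENERAL FRAMEWORK

**3.1. Models.** A model asserts that $y_n=b'x_n+\varepsilon_n$ for some fixed $b\in\mathcal B\subset\mathbb R^k$. While it is in use, with estimates $\beta_n$, the data actually follow
$$x_n=X(\beta_{n-1},w_n),\qquad y_n=T(\beta_{n-1})'x_n+\varepsilon_n.\tag{3.2}$$
The $w_n$ are observed i.i.d. shocks with law $\nu$. The $\varepsilon_n$ are i.i.d. $N(0,1)$ and independent of them. The dependence of $X$ on beliefs allows policy instruments to be regressors.

The model is *true* if $T$ is constant, and *false* otherwise. It is a *negative cobweb* if $T(\beta)=\beta_e+\alpha(\beta-\beta_e)$ on $\mathcal B$ for a scalar $\alpha<0$.

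**Assumption 3.1.** *$\mathcal B$ is compact and convex. $T$ is continuously differentiable and has a fixed point $\beta_e$ in the interior of $\mathcal B$, at which the eigenvalues of $DT$ have real parts below one. $X$ is Lipschitz in $\beta$ uniformly in $w$, and bounded, with units chosen so that $|X|\le1$. The matrix $M(\beta)=\int X(\beta,w)X(\beta,w)'\,d\nu$ is positive definite on $\mathcal B$.*

Write $M=M(\beta_e)$ and $|z|_R^2=z'Rz$.

**3.2. Model Updating.** Estimates follow constant gain least squares,
$$R_n=R_{n-1}+\eta(x_nx_n'-R_{n-1}),\qquad \tilde\beta_n=\beta_{n-1}+\eta R_n^{-1}x_n(y_n-\beta_{n-1}'x_n).\tag{3.3}$$
As in Goodwin and Sin (1984), $\beta_n$ is the point of $\mathcal B$ nearest to $\tilde\beta_n$ in the norm $|\cdot|_{R_n}$.

A *state* is a pair $\xi=(\beta,R)$ with $\beta\in\mathcal B$ and $0\prec R\preceq I$. The self-confirming equilibrium is $\xi_e=(\beta_e,M)$. Let $\mathsf P_\xi$ be the law of the process started at $\xi$, and $\mathsf P^b_\xi$ its law when $T$ is replaced by the constant $b$.

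The next two assumptions are needed only to rule out exceptions other than the cobweb.

**Assumption 3.2.** *$k\ge2$, and no nonzero quadratic form vanishes at $X(\beta_e,w)$ for $\nu$-almost every $w$.*

**Assumption 3.3.** *For each neighborhood of $\xi_e$ and all small $\eta$, from every state the process visits that neighborhood within $\eta^{-2}$ periods with probability at least $1/2$.*

An intercept together with one regressor taking at least three values satisfies Assumption 3.2. Assumption 3.3 is our counterpart of the global stability assumed by Cho and Kasa. Negative cobwebs satisfy it by Lemma 4.3(c).

**3.3. Model Validation.** A *test with memory $m$* is a measurable set $\mathcal C$, which may depend on $\eta$. It rejects at date $n\ge m$ if
$$\big(\xi_{n-m},\,(w_j,y_j,U_j)_{n-m<j\le n}\big)\in\mathcal C,$$
where the $U_j$ are independent uniform variables available for randomization. Let $\tau$ be the first rejection date.

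**Definition 3.4.** *A test is valid at threshold $\theta>0$ if $\mathsf P^b_\xi(\tau<2m)\le m\,e^{-\theta/\eta}$ for every $b\in\mathcal B$ and every state $\xi$.*

There are $m$ test dates before $2m$, so this bounds the false rejection rate per period. Summing over blocks of $m$ dates gives $\mathsf P^b_\xi(\tau\le t)\le te^{-\theta/\eta}$. Hence a true model has
$$\mathsf E\tau\ge\tfrac12e^{\theta/\eta}.\tag{3.4}$$

Conversely, suppose regressors are exogenous and the test ignores $\xi_{n-m}$, as a rolling Chow or Lagrange multiplier test does. Disjoint blocks are then independent under $\mathsf P^b$, so $\mathsf E^b\tau\le 2m/\mathsf P^b(\tau<2m)$. Any such test with $\mathsf E^b\tau\ge2e^{\theta/\eta}$ for all $b$ is therefore valid.

**3.4. Model Selection.** The policymaker has finitely many models, each with its own variables, feedback and test. After a rejection she draws model $i$ with probability $\pi^i>0$. She draws its initial state from a distribution that does not depend on $\eta$ and has $\xi_e$ in its support. Expectations without a subscript refer to this draw. Spells are i.i.d., so when mean durations are finite the long-run share of model $i$ is
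$$\pi^i\mathsf E\tau_i\Big/\sum_j\pi^j\mathsf E\tau_j.\tag{3.5}$$
A model is *dominant* if its share tends to one as $\eta\to0$.

Any model could be made dominant by never testing it. We therefore call tests *calibrated* at $\theta$ if they are valid and $\sup_b\mathsf E^b\tau=O(e^{\theta/\eta})$. This plays the role of Cho and Kasa's common threshold.

For a single model, let $D_\eta(m,\theta)$ be the infimum of $\mathsf E\tau$ over valid tests with memory $m$.

**Definition 3.5.** *A model is test-proof if $\liminf_{\eta\to0}e^{-\theta/\eta}D_\eta(\lceil L/\eta\rceil,\theta)>0$ for all $L,\theta>0$.*

## 4. ANALYSIS

Assumption 3.1 holds throughout this section. Replacing $y_n$ by $y_n-\beta_e'x_n$, we take $\beta_e=0$. For a cobweb we write $T(\beta)=-\gamma\beta$.

The gain is always assumed small. Positive constants $C,c$ may depend on the model and on fixed parameters such as $\theta$. They do not depend on $\eta$, $m$, the test or the initial state.

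**4.1. An Accounting Inequality.** Define
$$f_n=\beta_{n-1}'x_n,\quad e_n=y_n-f_n,\quad h_n=\eta\,x_n'R_n^{-1}x_n,\quad v_n=|\beta_n|^2_{R_n}/\eta,$$
$$\Delta_n=-\eta v_{n-1}+2f_ny_n-f_n^2+h_ne_n^2,\qquad K_n=h_ne_n^2-(1+\gamma)f_n^2-\eta v_{n-1}.$$

**Lemma 4.1.** *For any data, $v_n\le v_{n-1}+\Delta_n$, with equality if $\beta_n$ is interior to $\mathcal B$. If $T(\beta)=-\gamma\beta$ with $\gamma\ge0$, the log likelihood ratio $\Lambda_N$ of $\mathsf P_\xi$ against $\mathsf P_\xi^0$ over $N$ periods satisfies*
$$\Lambda_N\le\frac\gamma2\Big(v_0+\sum_{n\le N}K_n\Big)\le\frac\gamma2\Big(v_0+\sum_{n\le N}h_ne_n^2\Big).\tag{4.6}$$

*Proof.* Expanding (3.3) gives
$$|\tilde\beta_n|_{R_n}^2/\eta=(1-\eta)v_{n-1}+f_n^2+2f_ne_n+h_ne_n^2=v_{n-1}+\Delta_n.$$
Projection onto a convex set containing zero cannot increase the norm in which it is taken. Period $n$ contributes $-\gamma f_ny_n-\gamma^2f_n^2/2=\frac\gamma2(K_n-\Delta_n)$ to $\Lambda_N$. Finally, $\sum_{n\le N}\Delta_n\ge v_N-v_0\ge-v_0$. □

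**4.2. Survival of the Cobweb.** To use (4.6) we must control $h_n$, and the value of $v$ at the start of each window. Let $\omega_n=|\beta_n|+\|R_n-M\|$.

**Lemma 4.2.** *The following hold however the $y_n$ are generated, provided each $w_n$ has law $\nu$ independently of the past.*

*(a) There is $\rho>0$ such that $\mathsf P_\xi(R_n\not\succeq\rho I)\le e^{-\theta/\eta}$ for $n\ge\eta^{-3/2}$. If $R_0\succeq M/2$, then $\sigma=\min\{n\ge0:R_n\not\succeq\rho I\}$ satisfies $\mathsf P_\xi(\sigma\le t)\le te^{-\theta/\eta}$.*

*(b) Let $G_n=\|\eta\sum_{j\le n}(1-\eta)^{n-j}(X(0,w_j)X(0,w_j)'-M)\|$. Then $\mathsf P_\xi(G_n>z)\le Ce^{-cz^2/\eta}$, and*
$$\|R_n-M\|\le(1-\eta)^n+C\eta\sum_{j\le n}(1-\eta)^{n-j}|\beta_{j-1}|+G_n.\tag{4.7}$$

*Proof.* (a) Choose $\mu>0$ with $M(\beta)\succeq\mu I$ on $\mathcal B$, and let $N=\lceil t_0/\eta\rceil$. Apply Azuma's inequality to the entries of $x_jx_j'-M(\beta_{j-1})$. The sum of $x_jx_j'$ over $N$ consecutive periods is at least $N\mu I/2$, except with probability $Ce^{-cN}$. For large $t_0$ this probability is at most $e^{-\theta/\eta}$.

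Outside the exceptional event, $R_n\succeq\eta(1-\eta)^NN\mu I/2$ for $n\ge N$. For $n<N$ we have $R_n\succeq(1-\eta)^NR_0$. Choose $\rho$ accordingly and take a union bound.

(b) Iterate (3.3) and use the Lipschitz property of $X$. The tail bound is Hoeffding's inequality. □

We will use one Gaussian integral repeatedly. Suppose $R_{n-1}\succeq\rho I$ and $y_n=-gf_n+\varepsilon_n$. Then $h_n\le C\eta$, $e_n=\varepsilon_n-(1+g)f_n$, and
$$\Delta_n=-\eta v_{n-1}-(1+2g)f_n^2+2f_n\varepsilon_n+h_ne_n^2.\tag{4.8}$$
Recall that $\mathsf Ee^{s\varepsilon^2+t\varepsilon}=(1-2s)^{-1/2}e^{t^2/(2-4s)}$ for $s<1/2$. For bounded $g,a_1,a_2$ this gives
$$\log\mathsf E\big[e^{a_1h_ne_n^2+2a_2f_n\varepsilon_n}\mid\xi_{n-1},w_n\big]=a_1h_n+2a_2^2f_n^2+O(\eta^2+\eta f_n^2).\tag{4.9}$$

**Lemma 4.3.** *Fix $0\le\gamma\le\bar g$, and put $a=(1+2\gamma)/4$ and $n_0=3\lceil\eta^{-3/2}\rceil$. Suppose $y_n=-g_nf_n+\varepsilon_n$ with nonrandom $g_n\in[\gamma,\bar g]$. Uniformly in the initial state:*

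*(a) $\mathsf E_\xi[e^{av_n};\sigma\ge n]\le\exp(C+(1-\eta)^nav_0)$.*

*(b) If $m=O(\eta^{-2})$, then $\mathsf P_\xi(\sigma\ge m,\ \sum_{n<m}\omega_n>C\eta^{-3/2})\le2e^{-\theta/\eta}$.*

*(c) With probability tending to one, $\omega_n\le C\eta^{1/4}$ for all $n_0\le n\le\eta^{-3}$.*

*Proof.* Since $2a^2-a(1+2g_n)\le-2a^2$, equations (4.8) and (4.9) give
$$\mathsf E[e^{av_n}\mid\xi_{n-1}]\le e^{a(1-\eta)v_{n-1}+C\eta}\quad\text{when }R_{n-1}\succeq\rho I.\tag{4.10}$$

(a) Call the expectation $E_n$. By (4.10) and Jensen's inequality, $E_n\le e^{C\eta}E_{n-1}^{1-\eta}$. Now iterate.

(b) By (4.10), $\exp(av_n+a\eta\sum_{j<n}v_j-C\eta n)\mathbf 1\{\sigma\ge n\}$ is a supermartingale. Both $v_0$ and $\eta m$ are $O(1/\eta)$. By Markov's inequality, on $\{\sigma\ge m\}$ we have $\sum_{n<m}|\beta_n|^2\le C/\eta$, outside an event of probability $e^{-\theta/\eta}$. Cauchy–Schwarz then gives $\sum_{n<m}|\beta_n|\le C\eta^{-3/2}$.

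The sum $\sum_{n<m}G_n$ has mean $O(\eta^{-3/2})$, and changing one $w_j$ changes it by at most one. By McDiarmid's inequality it exceeds its mean by $\sqrt{m\theta/\eta}$ with probability at most $e^{-\theta/\eta}$. Summing (4.7) proves (b).

(c) By Lemma 4.2(a), $R_n\succeq\rho I$ from date $n_0/3$ to date $\eta^{-3}$ with probability tending to one. Apply (a) from date $n_0/3$, with Markov's inequality and a union bound. With probability tending to one, $v_n\le\eta^{-1/2}$, and hence $|\beta_n|\le C\eta^{1/4}$, for $2n_0/3\le n\le\eta^{-3}$. Lemma 4.2(b) then bounds $\|R_n-M\|$. □

The next lemma converts a bound on one window into a bound on duration.

**Lemma 4.4.** *Let $T(\beta)=-\gamma\beta$ with $\gamma\ge0$, and fix $S_0>0$. Let $m\le\eta^{-3}$, $d\in\{1,m\}$ and $e^{-\theta/\eta}\le q\le e^{-S_0/\eta}$. If*
$$\mathsf P_\xi(\tau<m+d\le\sigma)\le d\,q\,e^{av_0}\quad\text{for all }\xi,$$
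*then $\mathsf E\tau\ge c/q$.*

*Proof.* The initial state satisfies $R_0\succeq M/2$ and $a\eta v_0\le S_0/2$ with a positive probability that does not depend on $\eta$. Fix such a state, and divide the test dates into blocks $[id+m,id+m+d)$, $i\ge0$. For $t\ge m$ the Markov property gives
$$\mathsf P_\xi(\tau\le t)\le\mathsf P_\xi(\sigma\le2t)+\sum_{i:\,id+m\le t}d\,q\,\mathsf E_\xi[e^{av_{id}};\sigma\ge id].$$
The first term is at most $2qt$. By Lemma 4.3(a), the terms with $id<\eta^{-2}$ total at most $C(\eta^{-2}+d)e^{-S_0/(2\eta)}$, which vanishes. There are at most $t/d$ other terms, each at most $Cdq$. Thus $\mathsf P_\xi(\tau\le t)\le\frac14+Cqt$ for every $t$, and the result follows. □

**Proposition 4.5.** *Let $T(\beta)=-\gamma\beta$ with $\gamma\ge0$. For every $\theta>0$ there is $C$ such that, for small $\eta$ and all $m$,*
$$D_\eta(m,\theta)\ge e^{-C(1+\eta m)}\,e^{\theta/\eta}.$$

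*Proof.* Let $N=2m-1$, and let $\mathcal G$ be the event $\sum_{n\le N}(y_n+\gamma f_n)^2\le4m+4\theta/\eta$. Since $\mathsf Ee^{\varepsilon^2/4}=\sqrt2$, we have $\mathsf P_\xi(\mathcal G^c)\le e^{-\theta/\eta}$.

On $\mathcal G\cap\{\sigma\ge2m\}$ we have $h_n\le\eta/\rho$, and $f_n$ is bounded. Hence $\sum_{n\le N}h_ne_n^2\le C(1+\eta m)$. For a valid test, a change of measure and (4.6) give
$$\mathsf P_\xi(\tau<2m\le\sigma)\le e^{\gamma v_0/2+C(1+\eta m)}\,me^{-\theta/\eta}+e^{-\theta/\eta}\le m\,q\,e^{av_0},$$
where $q=e^{C_1(1+\eta m)-\theta/\eta}$ for a constant $C_1$.

If $C_1(1+\eta m)\le\theta/(2\eta)$, apply Lemma 4.4 with $d=m$ and $S_0=\theta/2$. Otherwise the claim, with $C\ge2C_1$, follows from $\tau\ge1$. □

**4.3. Exposing Other False Models.** We now look for a history that is exponentially more likely under the actual feedback than under any constant coefficients.

An *episode* of length $L$ has two parts. One is a piecewise $C^1$ path $\beta(t)$ in the interior of $\mathcal B$, with $\beta(0)=\beta(L)=0$. The other is a piecewise constant family $p_t$ of densities with respect to $\nu$, each bounded above and away from zero. Define
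$$M_t(\beta)=\int X(\beta,w)X(\beta,w)'p_t\,d\nu,\qquad M_t=M_t(\beta(t)),\qquad H(p)=\int p\log p\,d\nu.$$
Let $R(t)$ solve $\dot R=M_t-R$ with $R(0)=M$, and put $u=\beta+M_t^{-1}R\dot\beta$. Thus $u(t)$ is the path of regression coefficients that would lead the estimates along $\beta(t)$.

The costs of the episode, under the actual feedback and under a constant $b$, are
$$J=\int_0^L\Big[H(p_t)+\tfrac12|u-T(\beta)|_{M_t}^2\Big]dt,\qquad J^b=\int_0^L\Big[H(p_t)+\tfrac12|u-b|_{M_t}^2\Big]dt.$$
Substituting for $u$ gives
$$J^0-J=\int_0^L\Big[(R\,T(\beta))'\dot\beta+T(\beta)'M_t\big(\beta-\tfrac12T(\beta)\big)\Big]dt.\tag{4.11}$$

**Lemma 4.6.** *Under Assumption 3.2, every false model other than a negative cobweb has an episode with $J<J^0$. If $DT(0)$ is not a nonpositive multiple of $I$, such episodes exist with $J$ arbitrarily small.*

*Proof.* Resting at $\beta=0$ for one unit of time with density $p$ adds $H(p)$ to both $J$ and $J^0$. It moves $R$ to
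$$R_p=e^{-1}M+(1-e^{-1})\int X(0,w)X(0,w)'p\,d\nu.$$

We first claim that if a matrix $A$ is not a multiple of $I$, then $R_pA$ is asymmetric for some $p$ with arbitrarily small $H(p)$. Suppose not. Take $p=1$, and then $p=1-s+s\mathbf 1_E/\nu(E)$ with $\nu(E)>0$ and $s$ small. This shows that $(\int_EXX'd\nu)A$ is symmetric for every $E$. By Assumption 3.2 these integrals span the symmetric matrices. So $A$ is symmetric and commutes with every symmetric matrix, which makes it a multiple of $I$. This proves the claim.

Each of our episodes begins with such a rest. It then uses density one and follows $\beta(1+t)=s\chi(t/t_1)$ for $0\le t\le t_1$, where $\chi$ is a closed curve based at zero. Let $A=DT(0)$.

*Case 1: $A$ is not a multiple of $I$.* Choose $p$ from the claim. Since $R_pA$ is asymmetric, some $\chi$ has $\oint(R_pA\chi)'d\chi>0$. By (4.11),
$$\lim_{s\to0}\frac{J^0-J}{s^2}=\oint(R_pA\chi)'d\chi+O(t_1),\qquad\lim_{s\to0}J=H(p).$$
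Choose $t_1$ small and then $s$ small.

*Case 2: $A=\alpha I$ with $\alpha>0$.* Assumption 3.1 gives $\alpha<1$. Take $p=1$, $t_1=1$ and any nonconstant $\chi$. Since $\oint\chi'M\,d\chi=0$, as $s\to0$ we have $J\to0$ and
$$(J^0-J)/s^2\to\alpha(1-\alpha/2)\int_0^1|\chi|_M^2\,dt>0.$$

*Case 3: $A=\alpha I$ with $\alpha\le0$.* Suppose $DT$ were a multiple of $I$ at every interior point. On any small cube, each component of $T$ would depend only on its own coordinate, and their derivatives would be equal. Since $k\ge2$, the common derivative would be locally constant. Then $T(\beta)=\alpha\beta$ on $\mathcal B$, which is excluded.

By the claim, therefore, $R_pDT$ is asymmetric at some interior point for some $p$. The field $R_pT$ is then not a gradient, so some interior closed curve based at zero has $\oint(R_pT(\chi))'d\chi>0$. Take $s=1$. By (4.11), $J^0-J$ converges to this integral as $t_1\to0$. □

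**Proposition 4.7.** *Under Assumptions 3.2 and 3.3, let the model be false and not a negative cobweb. There is $\theta_0\ge0$ such that for each $\theta>\theta_0$ there are $L,\delta>0$ with*
$$D_\eta(\lceil L/\eta\rceil,\theta)\le e^{(\theta-\delta)/\eta}\quad\text{for small }\eta.\tag{4.12}$$
*If $DT(0)$ is not a nonpositive multiple of $I$, one can take $\theta_0=0$.*

*Proof.* By Lemma 4.6 it suffices to prove (4.12) when some episode has $J<\min(\theta,J^0)$. Append a rest of length $L'$ with density one. This leaves $J$ unchanged and adds $L'|b|_M^2/2$ to $J^b$. Since $J^b$ is continuous and nonnegative, $\min_bJ^b\to J^0$ as $L'\to\infty$. We may thus fix the episode, $\theta'<\theta$ and $\delta>0$ so that
$$J+3\delta<\theta'<\min_{b\in\mathcal B}J^b-\delta.$$

Let $m=\lceil L/\eta\rceil$. Let $\mathsf Q_\xi$ be the law over $m$ periods under which, at $t=(n-1)\eta$, the shock $w_n$ has density $p_t$ and $y_n=u(t)'x_n+\varepsilon_n$. The test rejects when the current window satisfies
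$$\min_{b\in\mathcal B}\ \eta\log\frac{d\mathsf Q}{d\mathsf P^b}\ge\theta'\qquad\text{and}\qquad U_n\le e^{-(\theta-\theta')/\eta}.$$
By Markov's inequality, it rejects at each date with $\mathsf P^b_\xi$-probability at most $e^{-\theta/\eta}$. It is therefore valid.

Under $\mathsf Q_\xi$, the projection is inactive until the state leaves a small tube around the episode. Until then its increments have conditional variance $O(\eta^2)$ and conditional mean
$$\eta\big(R^{-1}M_t(\beta)(u(t)-\beta),\ M_t(\beta)-R\big)+O(\eta^2).$$
This field is Lipschitz in the state and piecewise continuous in $t$, and the episode solves the associated ODE. By the inequalities of Doob and Gronwall, the path converges uniformly to the episode in probability as $\eta\to0$ and $\xi\to\xi_e$.

Each log likelihood ratio is a sum of terms with bounded conditional variances, whose conditional means approach the integrands of the costs. Hence, in probability,
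$$\eta\log(d\mathsf Q/d\mathsf P)\to J,\qquad\eta\log(d\mathsf Q/d\mathsf P^b)\to J^b.$$
The second limit is uniform on $\mathcal B$ because both sides are quadratic in $b$. On some neighborhood of $\xi_e$, all these errors are below $\delta$ with $\mathsf Q_\xi$-probability at least $1/2$. For $\xi$ in that neighborhood,
$$\mathsf P_\xi(\tau=m)\ge\tfrac12e^{-(J+\delta+\theta-\theta')/\eta}\ge\tfrac12e^{-(\theta-2\delta)/\eta}.$$
By Assumption 3.3 and the strong Markov property, from any state a rejection occurs within $\lceil\eta^{-2}\rceil+m$ periods with at least half this probability. Comparison with a geometric variable gives (4.12). □

We can now answer the question of the introduction.

**Theorem 4.8.** *Let every model satisfy Assumptions 3.1–3.3. A false model is test-proof if and only if it is a negative cobweb. Moreover, suppose the model class contains exactly one true model.*

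*(a) If it contains a negative cobweb, then for every $\theta$ and all calibrated tests with memory $O(1/\eta)$, the share of the true model stays bounded away from one.*

*(b) If it contains none, then for all large $\theta$ there are calibrated tests with memory $O(1/\eta)$ under which that share is at least $1-e^{-c/\eta}$.*

*Proof.* The first statement combines Propositions 4.5 and 4.7.

In (a), the true model has $\mathsf E\tau\le Ce^{\theta/\eta}$ and the cobweb has $\mathsf E\tau\ge ce^{\theta/\eta}$. Apply (3.5). If some mean duration is infinite, the true model's share is zero.

In (b), give the true model any calibrated test. For each false model, toss a fair coin at each date. On heads run the test of Proposition 4.7, and on tails reject with probability $e^{-\theta/\eta}$. This test is calibrated, and the bound on $\mathsf E\tau$ at most doubles. Now use (3.4) and (3.5). □

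**4.4. The Memory Needed to Reject a Cobweb.** Proposition 4.5 shows that memory $o(\eta^{-2})$ cannot lower the cobweb's survival exponent. Now let $T(\beta)=-\gamma\beta$ with $\gamma>0$, and let $\eta^2m\to\lambda>0$. Define $g^*>0$ and $S$ by
$$\frac{k\lambda\,(g^*)^2}{4(1+g^*)}=\theta,\qquad S=\frac{k\lambda\,(g^*-\gamma)_+^2}{4(1+g^*)}.\tag{4.13}$$

**Lemma 4.9.** $\liminf_{\eta\to0}\eta\log D_\eta(m,\theta)\ge S$.

*Proof.* We may assume $g=g^*>\gamma$. Define
$$1+\zeta=\frac{g(g+2)}{\gamma(\gamma+2)},\qquad r=\frac{\zeta\gamma}2,\qquad\kappa=\frac{g-\gamma}2,\qquad\psi=r-\kappa.$$
Then $\zeta,r,\kappa,\psi$ are positive, and substitution gives
$$2\kappa^2+\kappa(1+2\gamma)-r(1+\gamma)=\psi,\qquad\zeta\theta-k\lambda\psi=(1+\zeta)S.\tag{4.14}$$

*One period.* Suppose $\xi_{n-1}=(\beta,R)$ has $R\succeq\rho I$, and write $v=v_{n-1}$ and $\omega=\omega_{n-1}$. By (4.8), (4.9) and (4.14),
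$$\log\mathsf E[e^{rK_n-\kappa\Delta_n}\mid\xi_{n-1},w_n]=\psi(h_n+f_n^2-\eta v)+O(\eta^2+\eta f_n^2).$$
The right side is $O(\eta(1+v))$, and $\eta v\le C\omega\le C$. Averaging over $w_n$ gives
$$\mathsf Eh_n=\eta k+O(\eta(\eta+\omega)),\qquad\mathsf Ef_n^2-\eta v=\beta'(M(\beta)-R)\beta=O(\eta v\omega).$$
Expanding the exponential to second order, we obtain
$$\mathsf E[e^{rK_n-\kappa\Delta_n}\mid\xi_{n-1}]\le1+\eta k\psi+C\eta(1+v)(\eta+\omega).\tag{4.15}$$
Since $K_n\le h_ne_n^2-\eta v$, we also have
$$\mathsf E[e^{rK_n}\mid\xi_{n-1}]\le e^{\eta(C-rv)}\le1+C'\eta e^{-\kappa v}.\tag{4.16}$$

Fix $\delta\in(0,1)$ and let $\Phi(v)=\delta+e^{-\kappa v}$. The constant $\delta$ makes the estimate insensitive to escapes. If $\beta_n$ is on the boundary of $\mathcal B$, then $v_n\ge c/\eta$. So in all cases $e^{-\kappa v_n}\le e^{-\kappa(v+\Delta_n)}+\eta^2$. Because $(1+v)e^{-\kappa v}$ is bounded, (4.15) and (4.16) give
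$$\mathsf E[e^{rK_n}\Phi(v_n)\mid\xi_{n-1}]\le\Phi(v)\exp\Big(\eta\Big[k\psi+C\delta+\frac{C(\eta+\omega)}\delta\Big]\Big),\tag{4.17}$$
with $C$ independent of $\delta$.

*One window.* Let $\mathcal G=\{\sigma\ge m,\ \sum_{n<m}\omega_n\le C\eta^{-3/2}\}$, with the constant of Lemma 4.3(b). Divide $\Phi(v_n)\exp(r\sum_{j\le n}K_j)\mathbf 1\{\sigma\ge n\}$ by the product of the exponential factors in (4.17). The result is a supermartingale. Since $\delta\le\Phi\le2$,
$$\mathsf E_\xi\big[e^{r\sum_{n\le m}K_n};\mathcal G\big]\le(2/\delta)\,e^{(k\lambda\psi+C\delta+o(1))/\eta}.$$
As $\delta$ is arbitrary, (4.6) gives $\mathsf E_\xi[e^{\zeta\Lambda_m};\mathcal G]\le e^{rv_0+(k\lambda\psi+o(1))/\eta}$, uniformly in $\xi$.

For a valid test, Hölder's inequality under $\mathsf P^0_\xi$ now yields
$$\mathsf P_\xi(\tau=m,\mathcal G)\le\mathsf E_\xi[e^{\zeta\Lambda_m};\mathcal G]^{\frac1{1+\zeta}}\big(me^{-\theta/\eta}\big)^{\frac\zeta{1+\zeta}}\le e^{av_0-(S-o(1))/\eta}.$$
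Here we used (4.14) and $r/(1+\zeta)\le a$. By Lemma 4.3(b) and $S<\theta$, the same bound holds for $\mathsf P_\xi(\tau=m<\sigma)$. Apply Lemma 4.4 with $d=1$ and $q=e^{-S_0/\eta}$, for any $S_0\in(0,S)$. □

The bound is attained by a test that looks for feedback even more negative than the actual one.

**Lemma 4.10.** $\limsup_{\eta\to0}\eta\log D_\eta(m,\theta)\le S$.

*Proof.* Fix $g>\max(g^*,\gamma)$. Number the dates of a window from $1$ to $m$, and let all sums run over $n_0<n\le m$. Reject when $\min_{b\in\mathcal B}\Lambda^b\ge\theta/\eta$, where
$$\Lambda^b=\tfrac12\sum\big[(y_n-b'x_n)^2-(y_n+gf_n)^2\big].$$
Since $\mathsf E^b_\xi e^{\Lambda^b}=1$, the test is valid.

Let $\mathsf Q_\xi$ be the law of Lemma 4.3 with $g_n=\gamma$ up to $n_0$ and $g_n=g$ afterwards. The limits below are in $\mathsf Q_\xi$-probability, uniformly in $\xi$. By Lemma 4.3(c) we may assume $\omega_n\le C\eta^{1/4}$ on $[n_0,m]$, stopping every martingale if this fails. In particular, the projection is inactive.

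Put $Y=\sum f_n^2$. Bounding the variances of the martingale parts gives
$$\sum f_n\varepsilon_n=o_p(\eta^{-1}),\qquad\eta\sum h_ne_n^2\to k\lambda,\qquad Y=(1+o(1))\,\eta\sum v_{n-1}+o_p(\eta^{-1}).$$
Also $\sum\Delta_n=v_m-v_{n_0}=O(\eta^{-1/2})$. Summing (4.8) therefore gives $\eta Y\to k\lambda/(2+2g)$. It follows that
$$\eta\Lambda^0\to\frac{k\lambda g^2}{4(1+g)}>\theta,\qquad\eta\log\frac{d\mathsf Q}{d\mathsf P}\to\frac{k\lambda(g-\gamma)^2}{4(1+g)}.\tag{4.18}$$
By Cauchy–Schwarz it also follows that $\sum|\beta_{n-1}|=O_p(\eta^{-3/2})$.

It remains to account for the minimum over $b$. Let $z=\sum x_ny_n$. The equation for $y_n$ gives
$$z=-gM\sum\beta_{n-1}+o_p(\eta^{-3/2}).$$
Summing the identity $R_n\beta_n=(1-\eta)R_{n-1}\beta_{n-1}+\eta x_ny_n$ gives
$$z=M\sum\beta_{n-1}+o_p(\eta^{-3/2}).$$
Hence $z=o_p(\eta^{-3/2})$. Since $\eta^2\sum x_nx_n'\to\lambda M$,
$$0\le\Lambda^0-\min_b\Lambda^b\le\tfrac12z'\Big(\sum x_nx_n'\Big)^{-1}z=o_p(\eta^{-1}).$$

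Thus $\mathsf Q_\xi(\tau=m)\to1$. By (4.18),
$$\inf_\xi\mathsf P_\xi(\tau=m)\ge\exp\Big(-\frac1\eta\Big[\frac{k\lambda(g-\gamma)^2}{4(1+g)}+o(1)\Big]\Big).$$
Finally, $\mathsf E\tau\le m/\inf_\xi\mathsf P_\xi(\tau=m)$. Let $g$ decrease to $\max(g^*,\gamma)$. □

**Theorem 4.11.** *Let a negative cobweb with slope $\alpha$ and $k\ge1$ regressors satisfy Assumption 3.1. If $\eta^2m\to\lambda\in[0,\infty)$, then for every $\theta>0$,*
$$\lim_{\eta\to0}\eta\log D_\eta(m,\theta)=\theta\Big(1-\frac{|\alpha|}2\big(\sqrt{1+k\lambda/\theta}-1\big)\Big)_+^2.$$

*Proof.* For $\lambda>0$, (4.13) gives $2/g^*=\sqrt{1+k\lambda/\theta}-1$ and $S=\theta(1-\gamma/g^*)_+^2$. Apply Lemmas 4.9 and 4.10. For $\lambda=0$, Proposition 4.5 gives the lower bound. Rejecting at random with probability $e^{-\theta/\eta}$ gives the upper bound. □

**4.5. Discussion.** Any $\lambda>0$ brings the exponent below $\theta$, so with memory $\lambda/\eta^2$ a true model can outlast the cobweb. The cobweb still survives every valid test for an exponentially long time as long as $\lambda<4(1+|\alpha|)\theta/(k\alpha^2)$. A policymaker who discounts old data because she distrusts them must therefore test on a sample of the order of the *square* of the one she uses for estimation.

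Equation (4.11) explains why there are no other exceptions. Its first term is the circulation of the field $RT$ around a loop in beliefs. If the circulation is nonzero, a fast loop in one direction or the other is evidence of feedback. Unusual regressors can move $R$ in any direction, and only a cobweb has zero circulation for every $R$. The second term then determines the sign of the slope.

Our tests are tailored to $T$, so they show what testing can achieve rather than what a standard diagnostic achieves. The lower bounds hold even against a tester who knows $T$.

## 5. TWO MORE EXAMPLES

**5.1. Sargent's Conquest Model.** In Sargent (1999), a central bank regresses unemployment on $(1,\pi_n)$, obtaining intercept $\beta^{(0)}$ and slope $\beta^{(1)}$. Inflation is $\pi_n=\bar\pi(\beta_{n-1})+w_n$, where $\bar\pi(\beta)=-\beta^{(0)}\beta^{(1)}/(1+(\beta^{(1)})^2)$. Actual unemployment is $\bar u-\vartheta w_n+\varepsilon_n$, with $\vartheta>0$. Hence
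$$T(\beta)=\big(\bar u+\vartheta\bar\pi(\beta),\,-\vartheta\big).$$
At the equilibrium, $DT$ has eigenvalues $\vartheta^2/(1+\vartheta^2)$ and $0$, so it is not a multiple of the identity.

Suppose $w_n$ is bounded and takes at least three values, and $\mathcal B$ contains the equilibrium in its interior. Maintain Assumption 3.3. Then Proposition 4.7 applies with $\theta_0=0$. The regression of unemployment on $(1,w_n)$ is a true model. At every threshold, some calibrated tests with memory $O(1/\eta)$ make it dominant over the statistical Phillips curve.

**5.2. Outliers as Natural Experiments.** Proposition 4.5 relies on $h_n=O(\eta)$, so that no single observation has much leverage. With Gaussian regressors, one observation can move beliefs by a fixed amount with probability $e^{-O(1/\eta)}$. That move is about equally likely with and without feedback, and the data that follow reveal the response.

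In the next result, states may have any positive definite $R$. Initial states are drawn as before.

**Proposition 5.1.** *Let $x_n=w_n\sim N(0,M)$ with $0\prec M\preceq I$ and $k\ge1$. Let $\mathcal B$ and $T$ be as in Assumption 3.1, with $(\beta-\beta_e)'M(T(\beta)-\beta)<0$ for $\beta\ne\beta_e$. If the model is false, then for all large $\theta$ there are $L,\delta>0$ satisfying (4.12). This holds for every $\theta>0$ if $T$ is not constant on any neighborhood of $\beta_e$, as in a negative cobweb.*

*Proof.* Take $\beta_e=0$, and choose an interior $\beta^*$ with $T(\beta^*)\ne0$. Put $z=|\beta^*|_M$, $\bar x=M\beta^*/\sqrt z$ and $\bar y=(1+z)\sqrt z$. Then $(M+\bar x\bar x')\beta^*=\bar y\bar x$.

Define $\mathsf Q$ in three stages. It first follows $\mathsf P^0$ for $\lceil L'/\eta\rceil$ periods. In the next period it draws $x\sim N(\bar x/\sqrt\eta,M)$ and, independently, $y\sim N(\bar y/\sqrt\eta,1)$. It then follows $\mathsf P$ until date $m=\lceil(L'+t_1)/\eta\rceil$.

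The tracking argument of Proposition 4.7 needs only bounded moments of $x_n$, so it applies to the first and third stages. By (3.3), the middle stage moves the state to $(\beta^*,M+\bar x\bar x')$ in the limit. For small $t_1$, the subsequent limit path $\beta(t)$ stays interior. The scaled log likelihood ratios converge to
$$J=\tfrac12(z+\bar y^2),\qquad J^b=\tfrac12\Big(L'|b|_M^2+z+(\bar y-b'\bar x)^2+\int_0^{t_1}|T(\beta(t))-b|_M^2\,dt\Big).$$
Thus $J<J^0$, and $J<\min_bJ^b$ for large $L'$. Also $J\to0$ as $\beta^*\to0$.

For $\theta>J$, use the test of Proposition 4.7 with its randomization probability halved. In addition, reject if some $|x_j|$ in the window exceeds $1/\eta$. This has probability at most $me^{-c/\eta^2}$, so the test remains valid. It also ensures $\|R_n\|\le\eta^{-2}$ at every test date before rejection.

It remains to verify Assumption 3.3 from states with $\|R\|\le\eta^{-2}$. By Bernstein's inequality, $R_n\to M$ in probability, uniformly over $\eta^{-3/2}\le n\le\eta^{-2}$. For $R$ near $M$,
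$$\mathsf E[\Delta_n\mid\xi_{n-1}=(\beta,R)]=2\beta'M(T(\beta)-\beta)+\beta'(M-R)\beta+O(\eta).$$
This is at most $-c$ while $\beta$ is outside a given neighborhood of zero and $R$ is close enough to $M$. Since $0\le v\le C/\eta$ there, Lemma 4.1 and optional stopping bound the expected length of such a stretch by $C/\eta$. Markov's inequality gives Assumption 3.3, and the proof concludes as in Proposition 4.7. □

The last paragraph of the proof also verifies Assumption 3.3 for bounded exogenous regressors under the same sign condition.

## 6. CONCLUDING REMARKS

Within the class studied here, and at large enough thresholds, a false model's survival can almost always be blamed on the test. The negative cobweb is the exception. It keeps the true model from dominating under all calibrated tests whose memory is comparable to the estimator's, and Theorem 4.11 gives the memory needed to overcome it.

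The analysis has limits. It covers one equation with known error variance and no lagged dependent variables. It treats finite memory, so it includes rolling versions of Cho and Kasa's statistic that meet the false alarm bound, but not literally their geometrically weighted recursion. With a single regressor, we prove that the negative cobweb is test-proof but not that it is the only such model. Finally, Proposition 5.1 shows that Gaussian outliers lower the cobweb's survival exponent, but the smallest exponent attainable in that case remains open.
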